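# Arrovian Aggregation of Bipolar Opinions: Exact Dictatorship Thresholds and Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study independent, unanimous and grounded aggregation of Bipolar Assumption-based Argumentation (ABA) frameworks, submitted by agents for whom no assumption attacks itself. For ten properties (acceptability under five semantics, being an extension under four, and coherence) we determine exactly how many assumptions it takes for preservation to force a dictatorship. Three suffice in seven cases, and the others need four, five and six. For acceptability and extensions we also treat randomised aggregation. From these thresholds on, and with at least four assumptions, preservation with probability at least $1-\varepsilon$ forces each attack and support to be accepted with the same probability as under a random dictatorship, up to $O(\varepsilon)$. The constant depends neither on the number of agents nor on the number of assumptions.

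## 1 Introduction

The parties to a debate may disagree about which arguments attack [9] or support [2] one another and still agree on what should be accepted. One would like this agreement to survive when their opinions are merged. Building on graph aggregation [11], Chen and Endriss [4, 5] showed that for attack relations this often forces a dictatorship, under standard axioms, once there are four or five arguments. Chen [3] obtained results of this kind for neutral aggregation of supports over a fixed attack relation. Lauren, Belardinelli and Toni [13] let attacks and supports vary together, using Bipolar ABA [6]. Their main theorems state that only dictatorships preserve acceptability and coherence from four assumptions on, and preferred, complete, well-founded and ideal extensions from five on [13, Theorems 4.6, 4.9, 4.13].

Such statements need a restriction on the aggregation rule, since returning whichever submitted framework comes first in a fixed order preserves every property. The arguments of [13], and its journal version [7], concern quota and oligarchic rules. We work with all independent, unanimous and grounded rules, called *Arrovian*. These may treat each attack and each support differently. As in the examples of [13], contraries are distinct sentences that are not assumptions. Agents submit frameworks in which no assumption attacks itself.

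We make two contributions. The first is to find, for any number $n\ge2$ of agents, the exact number of assumptions from which preservation forces a dictatorship.

**Table 1: Dictatorship thresholds.** The Arrovian column is exact for $n\ge2$. The neutral column is valid for $n\ge2$ and exact for $n\ge3$. The trivial case of one assumption is excluded.

| Property | Stated in [13] | Arrovian | Neutral Arrovian |
|---|---|---|---|
| Acceptability: preferred, set-stable, well-founded, ideal | 4 | **3** | **3** |
| Acceptability: complete | 4 | **6** | **3** |
| Extensions: preferred, ideal | 5 | **3** | **3** |
| Extensions: well-founded | 5 | **4** | **3** |
| Extensions: complete | 5 | **5** | **4** |
| Coherence | 4 | **3** | **3** |

Quota and oligarchic rules are neutral, so the last column lowers every bound in the three theorems of [13], for a larger class of rules. Without neutrality, their statement on complete acceptability fails for four and five assumptions. We characterise the exceptions, which arise from the treatment of supports.

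The second contribution extends the theorems on acceptability and extensions to Arrovian *lotteries*, which may fail to preserve the property with probability $\varepsilon$. From the Arrovian thresholds on, and with at least four assumptions, their acceptance probabilities are within $10^5\varepsilon$ of those of a random dictatorship. For neutral lotteries and at least $4n+2$ assumptions, we compute the least possible failure probability for acceptability exactly.

Our treatment of deterministic rules adapts the conditional-entailment method of Nehring and Puppe [15] and Dokow and Holzman [8]. Describing a lottery by the power of coalitions is an idea of Barberà and Sonnenschein [1], and McLennan [14] proved that this power is additive for preferences over at least six alternatives. Independence of our constant from $n$ comes from the theorem of Kalton and Roberts [12].

**Structure of the Paper.** Sections 2 and 3 fix the frameworks and the aggregation model. Section 4 proves the preservation results, and Section 5 lists open questions. The corner cases, which show that the thresholds are exact, are proved in the Appendix.

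## 2 Bipolar ABA

Fix a finite set $\mathcal A$ of $m\ge2$ assumptions, whose contraries $\bar a$ are pairwise distinct and lie outside $\mathcal A$.

**Definition 1** (cf. [6]). For distinct $a,b\in\mathcal A$, the *attack* $a\to b$ is the rule $\bar b\leftarrow a$, and the *support* $a\Rightarrow b$ is the rule $b\leftarrow a$. A *framework* is a set $R$ of attacks and supports.

We write $a\leftrightarrow b$ for the two attacks between $a$ and $b$, and $+$ for union. If $y\to x$ is in $R$, then $y$ is a *direct attacker* of $x$. An assumption without direct attackers is *unattacked*.

The *closure* $Cl(\Delta)$ of $\Delta\subseteq\mathcal A$ consists of the assumptions reachable from $\Delta$ along zero or more supports. The set $\Delta$ is *closed* if $Cl(\Delta)=\Delta$. It *attacks* $x$ if $Cl(\Delta)$ contains a direct attacker of $x$, and it attacks a set if it attacks a member. It is *conflict-free* if it does not attack itself. It *defends* $x$ if it attacks every closed set that attacks $x$. Equivalently,

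$$\Delta\text{ defends }x\iff \Delta\text{ attacks }Cl(y)\text{ for every direct attacker }y\text{ of }x.$$

A set is *admissible* if it is closed, conflict-free and defends its members. The five semantics are as follows.

- A *preferred* (pr) extension is a maximal admissible set.
- A *complete* (co) extension is an admissible set containing everything it defends.
- A *set-stable* (st) extension is a closed, conflict-free $\Delta$ that attacks $Cl(x)$ for every $x\notin\Delta$.
- The *well-founded* (wf) extension is the intersection of the complete extensions. It exists only if a complete extension does.
- The *ideal* (id) extension is the largest admissible set contained in all preferred extensions.

An assumption is *acceptable* under a semantics if some extension contains it. A framework is *coherent* if its preferred extensions are set-stable, which is the notion used in the proof of [13, Theorem 4.13]. It is *rational* if no assumption attacks itself, that is, if no $x$ has a direct attacker in $Cl(x)$.

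Without supports these are the semantics of abstract argumentation, with set-stable meaning stable and well-founded meaning grounded. In that case the well-founded and ideal extensions are complete. If moreover the well-founded extension is stable, as it is for acyclic attacks, then it is the only extension under all five semantics [9, 10]. Without attacks, the only extension is $\mathcal A$.

**Lemma 1.**

1. Set-stable extensions are preferred. An assumption that is acceptable under any of the five semantics lies in an admissible set.
2. An unattacked $x$ lies in every complete extension. If also $Cl(x)=\{x\}$, it lies in every preferred extension and in the ideal extension.
3. A closed, conflict-free set that attacks every assumption outside it is complete.
4. Adding an assumption that occurs in no rule adds it to every extension and changes nothing else.

*Proof.* (1) A set-stable $\Delta$ is admissible, because direct attackers of its members lie outside it. Every larger closed set contains some $Cl(x)$ that $\Delta$ attacks, so $\Delta$ is maximal. The second claim follows, since the well-founded extension lies inside a complete one.

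(2) Every set defends $x$. If $Cl(x)=\{x\}$, then $\{x\}$ is admissible. It attacks no admissible set, as no counterattack is possible, so it can be added to each of them.

(3) Such a set $\Delta$ is set-stable. If it defended an outsider $x$, with $y\to x$ and $y\in\Delta$, it would attack $Cl(y)\subseteq\Delta$.

(4) The new assumption is always defended, is never attacked, and affects no other closure or attack. ∎

## 3 Social Choice for Bipolar ABA

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of agents. A *profile* assigns a rational framework $R_i$ to each agent $i$. An *aggregation rule* maps each profile to a framework, the *outcome*, which need not be rational. A *lottery* maps each profile to a probability distribution over frameworks. Aggregation rules are thus special lotteries.

**Definition 2.** A lottery is *unanimous* if the outcome contains $\bigcap_iR_i$ with probability one, and *grounded* if the outcome is contained in $\bigcup_iR_i$ with probability one. It is *independent* if, for every rule $r$, there is a function $p_r:2^N\to[0,1]$ such that at every profile

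$$\Pr[r\text{ is in the outcome}]=p_r(\{i:r\in R_i\}).$$

It is *Arrovian* if it has all three properties, and *neutral* if in addition all the $p_r$ coincide.

Independence leaves the correlations between rules free. In particular, we do not assume that a lottery preserving a property is a mixture of independent aggregation rules that preserve it.

A *dictatorship* always returns the framework of one fixed agent. A *random dictatorship* returns $R_i$ with a fixed probability $w_i$. Write $w(C)=\sum_{i\in C}w_i$. An independent lottery is *$\delta$-close to a random dictatorship* if some probability vector $w$ satisfies

$$|p_r(C)-w(C)|\le\delta\qquad\text{for all rules }r\text{ and all }C\subseteq N.$$

Each property has *instances*, which are sets of frameworks. Under a given semantics, acceptability has the instances "$a$ is acceptable" for $a\in\mathcal A$. Being an extension has the instances "$\Delta$ is an extension" for $\Delta\subseteq\mathcal A$. Coherence has one instance.

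**Definition 3.** A lottery *preserves a property with error $\varepsilon$* if, for every instance $P$ and every profile of frameworks in $P$, the outcome is in $P$ with probability at least $1-\varepsilon$. It *preserves* the property if this holds with $\varepsilon=0$.

Dictatorships and random dictatorships preserve every property. The following aggregation rules appear in the corner cases.

**Definition 4.** An aggregation rule is a *semi-dictatorship* if, for some fixed agent $i$, the outcome always consists of all the attacks of $R_i$ and some subset of the supports of $R_i$.

For example, taking the attacks of agent 1 and the unanimous supports is an Arrovian semi-dictatorship that is not a dictatorship.

## 4 Preservation Results

We first reduce the theorems to the existence of certain small configurations, and then exhibit these for each property.

### 4.1 Covers and Packings

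A *literal* is a rule $r$, satisfied by the frameworks that contain it, or its negation $\neg r$. For an Arrovian lottery put $p_{\neg r}(C)=1-p_r(N\setminus C)$. Then $p_\ell(C)$ is the probability that the outcome satisfies the literal $\ell$ when exactly the agents in $C$ do. In particular, $p_\ell(\emptyset)=0$ and $p_\ell(N)=1$.

**Definition 5.** A *test* for an instance $P$ consists of rational frameworks $Q_1,\dots,Q_k\in P$ and literals $\ell_1,\dots,\ell_k$, with $k\in\{2,3\}$, such that $Q_j$ satisfies $\ell_h$ iff $h=j$. Its *span* is the set of frameworks between $\bigcap_jQ_j$ and $\bigcup_jQ_j$. The test is

- a *cover* if every member of $P$ in the span satisfies at least one $\ell_j$;
- a *strong cover* if it is a cover, $k=3$, and some rational $Q_0\in P$ in the span satisfies $\ell_1$ and $\ell_2$ but not $\ell_3$;
- a *packing* if $k=3$ and every member of $P$ in the span satisfies at most one $\ell_j$.

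Covers generalise the implicative and disjunctive configurations of [11, 4, 13]. Packings supply the opposite inequality, which we need for lotteries.

**Lemma 2.** Let an Arrovian lottery preserve a property with error $\varepsilon$. Let $C_1,\dots,C_k$ partition $N$, with empty parts allowed. Then $\sum_jp_{\ell_j}(C_j)$ is at least $1-\varepsilon$ for a cover and at most $1+2\varepsilon$ for a packing. For distinct literals $\ell,\ell'$ of a cover,

$$p_{\neg\ell}(C)\le p_{\ell'}(C)+\varepsilon\qquad\text{for all }C\subseteq N.\tag{1}$$

*Proof.* Let the agents in $C_j$ submit $Q_j$. The sum is the expected number of literals $\ell_j$ that the outcome satisfies. The outcome is in the span with probability one and in $P$ with probability at least $1-\varepsilon$. This gives both bounds. For (1), assign $N\setminus C$ to $\ell$, $C$ to $\ell'$, and $\emptyset$ to any third literal. ∎

Fix a property and a set $B\subseteq\mathcal A$. Let $\preceq$ be the preorder generated by the steps $\neg\ell\preceq\ell'$, where $\ell,\ell'$ are distinct literals of a cover whose rules mention only assumptions in $B$. This preorder is invariant under permutations of $B$, and $\ell\preceq\ell'$ implies $\neg\ell'\preceq\neg\ell$. Two literals are *equivalent* if each precedes the other. The property is *linked on $B$* if all literals over $B$ are equivalent. When $\varepsilon=0$, equivalent literals have the same function $p_\ell$, by (1).

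**Lemma 3.** Let $|B|\ge3$. Consider four types of pairs of distinct attacks: same source, same target, opposite ($x\to y$ and $y\to x$), and consecutive ($x\to y$ and $y\to z$, with $z\ne x$). If $\preceq$ relates pairs of two different types, then all attacks over $B$ are equivalent.

*Proof.* If $r\preceq r'$ for attacks $r,r'$, then iterating a permutation that maps $r$ to $r'$ gives $r'\preceq r$. By renaming, all pairs of the same type are equivalent.

On a triple $\{x,y,z\}$, identify $x\to y$ with the ordering $(x,y,z)$. The four types act on positions as the three transpositions and a 3-cycle, any two of which generate all permutations. So the attacks on each triple are equivalent, and overlapping triples connect all attacks. ∎

Once Lemma 3 applies, we write $\mathsf A$ for any attack and $\mathsf S$ for any support. By renaming, a relation between one support and $\mathsf A$ or $\neg\mathsf A$ holds for all supports.

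The next lemma is a form of the classical decisive-coalition argument (cf. [8, 15]).

**Lemma 4.** Let an Arrovian aggregation rule preserve a property. Let $W$ be a set of rules with $p_r=p_{\neg r}=p$ for all $r\in W$. Suppose that the literals of some strong cover concern rules in $W$. Then there is an agent $i$ such that the outcome always agrees with $R_i$ on $W$.

*Proof.* The function $p$ takes values in $\{0,1\}$, and $p(C)+p(N\setminus C)=1$. Lemma 2 therefore gives $p(X\cup Y)\le p(X)+p(Y)$ for disjoint $X,Y$. As $p(N)=1$, some agent $i$ has $p(\{i\})=1$.

Let $i\in C$. Let $i$ submit $Q_2$, the rest of $C$ submit $Q_0$, and everyone else submit $Q_1$. The literals $\ell_1,\ell_2,\ell_3$ are satisfied by $N\setminus\{i\}$, $C$ and $\emptyset$, respectively. The outcome satisfies neither $\ell_1$ nor $\ell_3$, so it satisfies $\ell_2$. Thus $p(C)=1$. Taking complements gives $p(C)=0$ when $i\notin C$. ∎

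For lotteries we use the theorem of Kalton and Roberts [12] in the following form. *If $f:2^N\to\mathbb R$ satisfies $f(\emptyset)=0$ and $|f(X\cup Y)-f(X)-f(Y)|\le\delta$ for all disjoint $X,Y$, then some $\mu\in\mathbb R^N$ satisfies $|f(C)-\mu(C)|\le45\delta$ for all $C$.*

**Lemma 5.** Suppose that a property has a strong cover and a packing, and is linked on sets of size $k$, where $4\le k\le\min\{6,m\}$. Then every Arrovian lottery that preserves it with error $\varepsilon$ is $10^5\varepsilon$-close to a random dictatorship.

*Proof.* Any two literals lie over a common set of $k$ assumptions, which carries $4k(k-1)\le120$ literals. Applying (1) along shortest chains gives

$$|p_\ell(C)-p_{\ell'}(C)|\le\eta:=119\varepsilon\qquad\text{for all }\ell,\ell',C.$$

Fix a rule $r$ and put $p=p_r$. For a partition $X,Y,Z$ of $N$, the strong cover and the packing give

$$|p(X)+p(Y)+p(Z)-1|\le3\eta+2\varepsilon.$$

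Comparing $r$ with $\neg r$ gives $|p(X\cup Y)+p(Z)-1|\le\eta$. So the Kalton–Roberts theorem applies with $\delta=4\eta+2\varepsilon=478\varepsilon$. It yields $\mu$ within $\tau:=45\delta$ of $p$ on every coalition.

Since $p\ge0$, the negative entries of $\mu$ sum to at least $-\tau$. Replacing them by zero gives a vector within $2\tau$ of $p$ on every coalition, so its total mass is within $2\tau$ of $1$. Adding or removing mass at most $2\tau$ gives a probability vector $w$ within $4\tau$ of $p$. Hence $w$ is within $4\tau+\eta\le10^5\varepsilon$ of every $p_{r'}$. ∎

The linear dependence on $\varepsilon$ is optimal. Consider the lottery that returns $\bigcup_iR_i$ with probability $\varepsilon$ and otherwise follows a random dictatorship. It preserves every property with error $\varepsilon$. It also has $p_r(C)+p_r(N\setminus C)=1+\varepsilon$ for $\emptyset\ne C\ne N$, so it is not $\delta$-close to a random dictatorship for any $\delta<\varepsilon/2$.

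Each test below is verified on $a,b,c$ and any further assumptions that it mentions. Lemma 1(4) extends it to $\mathcal A$. All listed frameworks are rational, and $Q_j$ satisfies $\ell_h$ iff $h=j$, by inspection. A *violator* of a test is a framework in its span that satisfies none of the literals (for a cover) or at least two (for a packing). We must check that the listed frameworks are in $P$ and the violators are not. Throughout,

$$T=\{a\to b,\ b\to c,\ c\to a\},\qquad T'=\{b\to a,\ c\to b,\ a\to c\}.$$

### 4.2 Assumption Acceptability

**Theorem 1.** Consider acceptability under one of the five semantics. Let $t=6$ for the complete semantics and $t=3$ for the others.

1. For $m\ge t$, every Arrovian aggregation rule that preserves it is a dictatorship.
2. For neutral Arrovian aggregation rules, the same holds for all $m\ge3$.
3. For $m\ge\max\{4,t\}$, every Arrovian lottery that preserves it with error $\varepsilon$ is $10^5\varepsilon$-close to a random dictatorship.

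*Proof.* We use Table 2, where $K_1=\{a\to c,\ d\to b,\ d\to e,\ e\to g,\ g\to d\}$.

**Table 2: Tests for "$a$ is acceptable".** A11 is a packing and the others are covers.

| Test | Semantics | $Q_1;\ Q_2;\ Q_3$ | $\ell_1;\ \ell_2;\ \ell_3$ |
|---|---|---|---|
| A1 | pr, co, st | $\emptyset$; $\{b\to a,c\to b\}$; $\{a\leftrightarrow b\}$ | $\neg(b\to a)$; $c\to b$; $a\to b$ |
| A2 | all | $\{c\to b\}$; $\{a\Rightarrow b\}$ | $\neg(a\Rightarrow b)$; $\neg(c\to b)$ |
| A3 | pr, st | $\{a\to c\}$; $\{a\to c,b\to a,b\Rightarrow c\}$ | $\neg(b\to a)$; $b\Rightarrow c$ |
| A4 | co | $\{b\to c,c\to a\}$; $\{c\to b,b\to a\}$ | $\neg(b\to a)$; $\neg(c\to a)$ |
| A5 | co | $K_1$; $K_1+\{b\to a,b\Rightarrow c\}$ | $\neg(b\to a)$; $b\Rightarrow c$ |
| A6 | wf | $\{a\to b\}$; $\{a\leftrightarrow b,c\to b\}$; $\{a\leftrightarrow b,c\Rightarrow a\}$ | $\neg(b\to a)$; $c\to b$; $c\Rightarrow a$ |
| A7 | wf | $\{b\leftrightarrow c,a\Rightarrow c\}$; $\{b\leftrightarrow c,a\Rightarrow b\}$ | $\neg(a\Rightarrow b)$; $\neg(a\Rightarrow c)$ |
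| A8 | id | $\{a\to c,c\to b\}$; $\{c\to b,b\to a\}$; $T'+\{a\to b\}$ | $\neg(b\to a)$; $\neg(a\to c)$; $a\to b$ |
| A9 | id | $\{a\leftrightarrow b,c\to b\}$; $\{a\leftrightarrow b,b\to c,b\Rightarrow c\}$ | $c\to b$; $b\to c$ |
| A10 | id | as in A9 | $c\to b$; $b\Rightarrow c$ |
| A11 | all | $\{b\to a,c\to b\}$; $\{c\to a,d\to c\}$; $\{d\to a,b\to d\}$ | $b\to a$; $c\to a$; $d\to a$ |

The covers A1 and A8 are strong, with $Q_0=\{c\to b\}$. So is A6, with $Q_0=\{a\to b,c\to b\}$.

*The listed frameworks accept $a$.* Most of them either have no attacks, or have no supports and a stable well-founded extension containing $a$. The others are as follows.

- In $Q_3$ of A1, the set $\{a,c\}$ is stable. In $Q_2$ of A3, the set $\{a\}$ is set-stable.
- In both frameworks of A5, $\{a\}$ is admissible and attacks only $c$. Every other assumption has a direct attacker among $a,d,e,g$, whose closures are singletons. So $\{a\}$ is complete.
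- In $Q_3$ of A6, a complete extension contains $c$ and hence $a$. By Lemma 1(3), $\{a,c\}$ is the unique one. The frameworks of A7 are renamings of this framework.
- In $Q_3$ of A8, the only nonempty admissible set is $\{a\}$.
- In $Q_2$ of A9, $Cl(b)$ is not conflict-free, and $\{a,c\}$ is the only preferred extension.

*The violators do not accept $a$.* We use Lemma 1(1).

- In A1 and A3, $a$ is attacked by the unattacked $b$, and there are no supports.
- In A2, $Cl(a)$ contains $b$, which cannot be defended against $c$.
- In A4, an admissible set containing $a$ would be $\{a\}$, which attacks nothing.
- In A5, defending $a$ requires $d$. No admissible set contains $d$, as it lies on a 3-cycle that is not attacked from outside.
- In A6, the well-founded extension is $\{c\}$. In A7, $Cl(a)$ is not conflict-free. In A8, the violator is $T'$, where only $\emptyset$ is admissible.
- In A9 and A10, a violator lacks $c\to b$ and at least one of $b\to c$ and $b\Rightarrow c$. Then $Cl(b)$ is admissible and attacks $a$, so some preferred extension omits $a$.
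- In A11, by cyclic symmetry we may assume that $b\to a$ and $c\to a$ are present. Only $c$ could defend $a$ against $b$, and $c$ attacks $a$.

*The property is linked on every $B$ with $|B|\ge t$.* For pr, co and st, A1 gives $(b\to a)\preceq(a\to b)$ and $(b\to a)\preceq(c\to b)$, so Lemma 3 applies. Then $\mathsf A\preceq\mathsf S$ by A3 or A5, $\mathsf S\preceq\neg\mathsf A$ by A2, and $\neg\mathsf A\preceq\mathsf A$ by A1.

For wf, A6 gives $(b\to a)\preceq(c\to b)$. Renamings of A6, A7 and A6, in turn, give

$$(b\to a)\preceq(c\Rightarrow a)\preceq\neg(c\Rightarrow b)\preceq(c\to a).$$

So Lemma 3 applies, and this chain makes $\mathsf A$, $\mathsf S$ and $\neg\mathsf S$ equivalent. Negating the equivalence of $\mathsf A$ and $\mathsf S$ adds $\neg\mathsf A$.

For id, A8 gives $(b\to a)\preceq(a\to b)$ and $(a\to c)\preceq(a\to b)$, so Lemma 3 applies. Then $\mathsf A\preceq\neg\mathsf A\preceq\mathsf A$ by A8 and A9, and $\neg\mathsf A\preceq\mathsf S\preceq\neg\mathsf A$ by A10 and A2.

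Parts 1 and 3 now follow from Lemmas 4 and 5. In part 2, only the complete semantics remains. There A1 and A4 make all attacks and their negations equivalent for $m\ge3$. Lemma 4 gives a dictator on attacks, and neutrality extends this to supports. ∎

Theorem 1 corrects [13, Theorem 4.7], according to which unanimity, among other rules, preserves acceptability for $m=3$. Concretely, $a$ is in a stable extension of both $\{a\leftrightarrow b\}$ and $\{b\to a,c\to b\}$, but is not acceptable in their intersection. The corner cases are as follows.

**Theorem 2.**

1. For $m=2$, the unanimity rule $\bigcap_iR_i$ preserves acceptability under all five semantics.
2. For $3\le m\le5$, an Arrovian aggregation rule preserves complete acceptability iff it is a semi-dictatorship.

For neutral lotteries in large debates, the error can be computed exactly. For $p:2^N\to[0,1]$ with $p(\emptyset)=0$ and $p(N)=1$, put

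$$\lambda(p)=\max\{w(N):\ w\ge0,\ \ w(C)\le p(C)\le1-w(N\setminus C)\text{ for all }C\subseteq N\}.$$

**Theorem 3.** Let $m\ge4n+2$, and fix one of the five semantics. There is an Arrovian lottery with $p_r=p$ for all $r$ that preserves acceptability with error $\varepsilon$ iff $\varepsilon\ge1-\lambda(p)$. Every such lottery is $\varepsilon$-close to a random dictatorship.

*Proof.* Let $w$ attain $\lambda=\lambda(p)$. Return $R_i$ with probability $w_i$. With the remaining probability, if any, include each rule independently with probability $(p(C)-w(C))/(1-\lambda)\in[0,1]$, where $C$ is its set of supporters. This lottery has $p_r=p$ and error $1-\lambda$.

For the converse, note that the dual of the linear program defining $\lambda$ has an optimal basic solution with at most $n$ nonzero variables. So there are coalitions $C_1,\dots,C_n$ whose constraints, together with $w\ge0$, already force $w(N)\le\lambda$.

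Take distinct assumptions $a,b,x_i,u_j,v_j,z_j$ for $1\le i,j\le n$. Let $K$ consist of the attacks

$$b\to a,\qquad x_i\to b,\qquad v_j\to z_j,\qquad v_j\to x_i\ \ (i\in C_j),\qquad z_j\to x_i\ \ (i\notin C_j).$$

Let $r_j$ be $u_j\to v_j$, and let $R_i=K+\{r_j:i\in C_j\}$. Every possible outcome $R$ lies between $K$ and $K+\{r_1,\dots,r_n\}$, so it is acyclic. In $R$, the assumption $v_j$ is acceptable iff $r_j\notin R$, and $z_j$ is acceptable iff $r_j\in R$. Hence $x_i$ is acceptable iff $R=R_i$. Thus $a$ is acceptable iff $R$ is one of the submitted frameworks.

Let $\omega_i$ be the probability that $i$ is the least agent with $R=R_i$. Then $\omega(N)\ge1-\varepsilon$. Also $\omega(C_j)\le\Pr[r_j\in R]=p(C_j)$, and likewise $\omega(N\setminus C_j)\le1-p(C_j)$. So $1-\varepsilon\le\lambda$.

Finally, take a probability vector $w'\ge w$. Both $p(C)$ and $w'(C)$ lie in $[w(C),\,w(C)+1-\lambda]$, so they differ by at most $\varepsilon$. ∎

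### 4.3 Preferred, Complete, Well-founded, and Ideal Extensions

The nomination rule $\bigcup_iR_i$ preserves set-stable extensions [13, Theorem 4.5], so we consider the other four semantics.

**Theorem 4.** Consider being an extension under one of these four semantics. Let $(t,t')$ be $(3,3)$ for preferred and ideal, $(4,3)$ for well-founded, and $(5,4)$ for complete extensions.

1. For $m\ge t$, every Arrovian aggregation rule that preserves the property is a dictatorship.
2. For neutral Arrovian aggregation rules, the same holds for all $m\ge t'$.
3. For $m\ge\max\{4,t\}$, every Arrovian lottery that preserves the property with error $\varepsilon$ is $10^5\varepsilon$-close to a random dictatorship.

*Proof.* We use Table 3, where

$$D=\{a\to b,\ a\to c,\ a\Rightarrow b\},\qquad K_2=\{b\leftrightarrow d,\ c\leftrightarrow d\},\qquad K_3=\{a\to c,\ d\to b,\ d\leftrightarrow e\},$$

$$K_4=\{d\Rightarrow b,\ d\Rightarrow c\},\qquad K_5=\{b\leftrightarrow c,\ c\leftrightarrow d,\ d\leftrightarrow b,\ b\to e,\ c\to e,\ d\to e\}.$$

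**Table 3: Tests for "$\Delta$ is an extension".** E10–E12 are packings and the others are covers.

| Test | Semantics | $\Delta$ | $Q_1;\ Q_2;\ Q_3$ | $\ell_1;\ \ell_2;\ \ell_3$ |
|---|---|---|---|---|
| E1 | pr, id | $\emptyset$ | $T$; $D$; $T'$ | $c\to a$; $a\Rightarrow b$; $b\to a$ |
| E2 | pr | $\emptyset$ | $T'$; $D$ | $\neg(a\Rightarrow b)$; $\neg(c\to b)$ |
| E3 | pr | $\emptyset$ | $T$; $T'$ | $\neg(c\to b)$; $\neg(b\to c)$ |
| E4 | id | $\emptyset$ | $T'$; $\{b\to a,a\to c,b\Rightarrow c\}$ | $\neg(b\Rightarrow c)$; $\neg(c\to b)$ |
| E5 | wf, id | $\{a,c\}$ | $\{a\to b,b\leftrightarrow c\}$; $\{a\leftrightarrow b,c\to b\}$ | $\neg(b\to a)$; $\neg(b\to c)$ |
| E6 | co, wf | $\{a,c\}$ | $\{a\to b\}$; $\{c\to b\}$ | $a\to b$; $c\to b$ |
| E7 | co, wf | $\{a\}$ | $K_2+\{a\to c\}$; $K_2+\{a\to b\}$; $K_2+\{a\to b,a\to c,a\to d\}$ | $\neg(a\to b)$; $\neg(a\to c)$; $a\to d$ |
| E8 | co, wf | $\{a\}$ | $\{b\leftrightarrow d,d\to c,a\to c\}$; $\{b\leftrightarrow d,d\to c,b\Rightarrow c\}$ | $\neg(b\Rightarrow c)$; $\neg(a\to c)$ |
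| E9 | co | $\{a\}$ | $K_3$; $K_3+\{b\to a,b\Rightarrow c\}$ | $\neg(b\to a)$; $b\Rightarrow c$ |
| E10 | pr | $\emptyset$ | $K_4+T$; $K_4+T'$; $K_4+\{a\to b,a\to c,a\Rightarrow d\}$ | $b\to c$; $c\to b$; $a\Rightarrow d$ |
| E11 | wf, id | $\{a,c\}$ | $\{b\leftrightarrow d,a\to d,c\to b,b\to a\}$; $\{b\leftrightarrow d,a\to d,a\to b,b\to c\}$; $\{b\leftrightarrow d\}$ | $b\to a$; $b\to c$; $\neg(a\to d)$ |
| E12 | co | $\{a\}$ | $K_5+\{a\to b\}$; $K_5+\{a\to c\}$; $K_5+\{a\to d\}$ | $a\to b$; $a\to c$; $a\to d$ |

The cover E1 is strong, with $Q_0=T+\{a\Rightarrow b\}$. So is E7, with $Q_0=K_2$. The verification of A6 shows that it is also a strong cover for "$\{a,c\}$ is the well-founded extension".

*The listed frameworks have $\Delta$ as an extension.*

- In $T$, $T'$, $T+\{a\Rightarrow b\}$, $K_4+T$ and $K_4+T'$, every nonempty closed, conflict-free set is a singleton from the 3-cycle, and none defends itself. So only $\emptyset$ is admissible.
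- In $D$ and in $Q_3$ of E10, $Cl(a)$ is not conflict-free. Every nonempty closed set without $a$ is attacked and attacks nothing. Again only $\emptyset$ is admissible.
- In $Q_2$ of E4, the sets $\{a\}$ and $\{b,c\}$ are disjoint set-stable extensions, so the ideal extension is empty.
- In E5, E6 and the first two frameworks of E11, the well-founded extension is $\{a,c\}$ and is stable. In $Q_3$ of E11, the well-founded and ideal extensions are both $\{a,c\}$.
- In E7–E9 and E12, $\{a\}$ is admissible, and every other assumption has a direct attacker whose closure $\{a\}$ does not attack. So $\{a\}$ is complete. In E7 and E8, $a$ is unattacked, so $\{a\}$ is also well-founded.

*The violators do not.*

- In E1, $a$ is unattacked and supports nothing, so Lemma 1(2) applies.
- In E2, $\{c\}$ is admissible: its only direct attacker is $a$, and it attacks $b\in Cl(a)$.
- In E3, we have $b\leftrightarrow c$. If $b\to a$ is present, then $\{b\}$ is admissible. If $c\to a$ is present, then $\{c\}$ is. Otherwise $\{a\}$ is.
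- In E4, the only nonempty admissible set is $\{a\}$. In E5, $\{b\}$ is stable. In E6, the only extension is $\{a,b,c\}$.
- In E7 and E8, the unattacked $a$ defends $d$, so every complete extension contains $d$.
- In E9, $\{a\}$ is not admissible.
- In E10, suppose that $a\Rightarrow d$ and $c\to b$ are present. The direct attackers of $c$ are among $a,b$, and both closures contain $b$, so $\{c\}$ is admissible. The case of $a\Rightarrow d$ and $b\to c$ is symmetric. If $b\leftrightarrow c$ is present and $a\Rightarrow d$ is not, argue as for E3.
- In E11, if $b\to a$ and $b\to c$ are present, then $\{b\}$ is stable. If one of them is present and $a\to d$ is not, then $\{a,c\}$ can be admissible only by attacking $b$, in which case it defends $d$. So $\{a,c\}$ is not complete. As there are no supports, it is neither well-founded nor ideal.
- In E12, if $a$ attacks exactly two of $b,c,d$, it defends the third. If it attacks all three, it defends $e$.

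*The property is linked on every $B$ with $|B|\ge t$.* For pr, E2 gives $(c\to b)\preceq\neg(a\Rightarrow b)$. By E1, the latter precedes both $c\to a$ and $b\to a$. So Lemma 3 applies, and $\neg\mathsf S$ is equivalent to $\mathsf A$. Moreover $\mathsf A\preceq\neg\mathsf A\preceq\mathsf A$ by E3 and E1.

For id, renamings of E4 and E5, each followed by a renaming of E1, give

$$(b\to a)\preceq\neg(a\Rightarrow b)\preceq(c\to a),\qquad(b\to a)\preceq\neg(b\to c)\preceq(a\to c).$$

So Lemma 3 applies, and $\neg\mathsf S$ and $\neg\mathsf A$ are equivalent to $\mathsf A$. For both semantics, negation then adds $\mathsf S$.

For co and wf, E7 and E6 give

$$(a\to b)\preceq(a\to d),\qquad(a\to b)\preceq\neg(a\to c)\preceq(b\to c).$$

So all attacks and their negations are equivalent as soon as $|B|\ge4$. E8 gives $\mathsf S\preceq\neg\mathsf A$. Finally, $\mathsf A\preceq\mathsf S$ follows from A6 for wf and from E9 for co.

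Parts 1 and 3 follow from Lemmas 4 and 5. Two cases of part 2 remain. For co with $m=4$, Lemma 4 gives a dictator on attacks, and neutrality extends this to supports. For wf with $m=3$, E5 gives $(b\to a)\preceq\neg(b\to c)$, and A6 gives $\neg(c\to b)\preceq(c\Rightarrow a)$. Under neutrality these force $p_r=p_{\neg r}$ for every $r$, so Lemma 4 applies with A6. ∎

For exact preservation of extensions, independence is the only axiom needed.

**Corollary 1.** With $t$ as in Theorem 4 and $m\ge t$, every independent lottery that preserves the extensions is Arrovian. In particular, every independent aggregation rule that preserves them is a dictatorship.

*Proof.* Extensions are closed and conflict-free. If all agents submit $\emptyset$, then $\mathcal A$ must be an extension of the outcome, so $p_r(\emptyset)=0$ for attacks. If all submit $\{a\to b\}$, then $\mathcal A\setminus\{b\}$ must be an extension, so $p_{a\Rightarrow b}(\emptyset)=0$. Thus the lottery is grounded. At the latter profile the outcome cannot be empty, so $p_{a\to b}(N)=1$.

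Now let all agents submit $D$ (for pr and id), $Q_3$ of A6 (for wf), or $Q_2$ of E9 (for co). Each has a single support, and deleting it gives a violator of E1, A6 or E9, respectively. By renaming, $p_r(N)=1$ for every support. ∎

The corner cases show that the thresholds $t$ and $t'$ are exact.

**Theorem 5.**

1. For $m=2$, nomination preserves preferred and well-founded extensions. Some non-dictatorial Arrovian aggregation rule preserves ideal extensions, and for $n\ge3$ it can be taken neutral.
2. For $m\le3$, nomination preserves complete extensions.
3. For $m=3$, taking the attacks of agent 1 and the supports of all agents preserves well-founded extensions.
4. For $m=4$, an Arrovian aggregation rule preserves complete extensions iff it is a semi-dictatorship.

### 4.4 Coherence

The next result lowers the bound of [13, Theorem 4.13] and corrects the case $m=3$ of [13, Theorem 4.14].

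**Theorem 6.** For $m\ge3$, every Arrovian aggregation rule that preserves coherence is a dictatorship. For $m=2$, unanimity preserves coherence.

*Proof.* Each framework of A8, including $Q_0$, has a unique preferred extension, which is stable. The violator $T'$ is incoherent. So A8 is a strong cover for coherence. As before, all attacks are equivalent and $\mathsf A\preceq\neg\mathsf A$. We need three further covers.

First take $T'+\{a\to b\}$ and its renaming $T'+\{c\to a\}$, with literals $a\to b$ and $c\to a$. The violator is $T'$. Hence $\neg\mathsf A\preceq\mathsf A$.

Next take $\{a\to b\}$ and $\{a\Rightarrow b\}$, with literals $\neg(a\Rightarrow b)$ and $\neg(a\to b)$. Both are coherent. In their union, $\{c\}$ is preferred but not set-stable. Hence $\mathsf S\preceq\neg\mathsf A$.

Finally take $K=\{a\to c,\ b\Rightarrow a\}$ and $K+\{b\to a,\ b\Rightarrow c\}$, with literals $\neg(b\to a)$ and $b\Rightarrow c$. Their unique preferred extensions, $\{a,b\}$ and $\{a\}$, are set-stable. In $K+\{b\to a\}$ only $\emptyset$ is admissible. Hence $\mathsf A\preceq\mathsf S$.

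Thus coherence is linked on $\mathcal A$, and Lemma 4 applies. The case $m=2$ is in the Appendix. ∎

## 5 Conclusion

We have found the exact thresholds from which Arrovian aggregation of rational Bipolar ABA frameworks must be dictatorial in order to preserve acceptability (Theorems 1 and 2), extensions under four semantics (Theorems 4 and 5), or coherence (Theorem 6). For acceptability and extensions, from these thresholds on and with at least four assumptions, Arrovian lotteries with small error have nearly the acceptance probabilities of a random dictatorship.

Three questions remain. We have not determined whether the result on lotteries holds for coherence, or for $m=3$ where the deterministic threshold is three. We have not optimised the constant $10^5$, which Theorem 3 replaces by $1$ for neutral lotteries preserving acceptability in large debates. Finally, a few of our tests contain an assumption that attacks something it supports. Forbidding such opinions would give a smaller domain, on which some thresholds may be higher.

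## Appendix

*Proof of Theorems 2(1) and 5(1), and of Theorem 6 for $m=2$.* Up to exchanging $a$ and $b$, the rational frameworks and their extensions are as follows.

| Framework | pr | st | co | wf | id |
|---|---|---|---|---|---|
| no attacks | $\{a,b\}$ | $\{a,b\}$ | $\{a,b\}$ | $\{a,b\}$ | $\{a,b\}$ |
| $\{a\to b\}$ | $\{a\}$ | $\{a\}$ | $\{a\}$ | $\{a\}$ | $\{a\}$ |
| $\{a\leftrightarrow b\}$ | $\{a\},\{b\}$ | $\{a\},\{b\}$ | $\emptyset,\{a\},\{b\}$ | $\emptyset$ | $\emptyset$ |
| $\{a\to b,a\Rightarrow b\}$ | $\emptyset$ | none | none | none | $\emptyset$ |

The rational frameworks accepting $a$ are those without attacks, $\{a\to b\}$, and, for pr, co and st, also $\{a\leftrightarrow b\}$. Each such family is closed under intersection. So is the family of coherent rational frameworks, given by the first three rows.

The rational frameworks with a given well-founded extension, or a given nonempty preferred extension, are closed under union. The two with empty preferred extension have as their union the set of all four rules, where again only $\emptyset$ is admissible.

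Every Arrovian aggregation rule preserves the nonempty ideal extensions. The empty one occurs in $\{a\leftrightarrow b\}$, $\{a\to b,a\Rightarrow b\}$ and $\{b\to a,b\Rightarrow a\}$. Nomination on attacks combined with unanimity on supports returns $\{a\leftrightarrow b\}$ on every non-constant profile of these three frameworks. For $n\ge3$, rule-by-rule majority among the first three agents also works. It returns a framework submitted by two of them if there is one, and $\{a\leftrightarrow b\}$ otherwise. ∎

The other corner cases rest on the structure of complete extensions in small frameworks. Call a complete extension *plain* if it attacks every direct attacker of its members.

**Lemma 6.** Let $\Delta$ be a complete extension of $R$.

1. If $\Delta$ is plain, it remains complete when supports are deleted.
2. If $m\le4$, then $\Delta$ is plain. If $m=5$ and $R$ is rational, then $\Delta$ is contained in a plain complete extension.
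3. If $m\le3$, a closed set is complete iff either (i) it is conflict-free and attacks every assumption outside it, or (ii) it attacks nothing and is the set of unattacked assumptions.

*Proof.* (1) The set $\Delta$ stays closed and attacks the same assumptions, so it stays admissible. Closures shrink, so it defends nothing new.

For the rest, let $U$ be the set of $y\notin\Delta$ such that $\Delta$ does not attack $Cl(y)$. Suppose that $x\notin\Delta$ is not attacked by $\Delta$. Since $x$ is not defended, it has a direct attacker whose closure $\Delta$ does not attack. This attacker is outside $\Delta$, so it is in $U$. In particular, every member of $U$ has a direct attacker in $U$, and hence $|U|\ne1$.

(2) If $\Delta$ is not plain, there are $a\in\Delta$, a direct attacker $b$ of $a$, and $c\in Cl(b)$, such that $\Delta$ attacks $c$ but not $b$. These three assumptions are distinct and lie outside $U$, and $b,c\notin\Delta$. Since $b$ has a direct attacker $d\in U$, we have $|U|\ge2$ and $m\ge5$.

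If $m=5$, then $\Delta=\{a\}$ and $U=\{d,e\}$, with $a\to c$, $d\to b$ and $d\leftrightarrow e$. The set $Cl(d)$ contains neither $b$ nor $c$, because $d\in U$. It does not contain $e$, by rationality. So $\{a,d\}$ is closed. It is conflict-free, since $\{a\}$ is admissible and does not attack $Cl(d)$. It attacks $b$, $c$ and $e$, so it is a plain complete extension by Lemma 1(3).

(3) A set that attacks nothing defends exactly the unattacked assumptions. If a complete extension attacks something and $m\le3$, then its set $U$ has at most one member. So $U=\emptyset$, and the extension attacks every outsider. The converse for type (i) is Lemma 1(3). ∎

*Proof of Theorems 2(2) and 5(4).* The outcome of a semi-dictatorship is obtained from a submitted framework by deleting supports. By Lemma 6(1) and (2), this preserves complete extensions for $m\le4$ and complete acceptability for $m\le5$.

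Conversely, the proofs of Theorems 1(2) and 4(2) find a dictator $i$ on attacks before using neutrality. The cover A2, respectively E8, gives $\mathsf S\preceq\neg\mathsf A$. By (1), $p_r(C)=0$ for every support $r$ whenever $i\notin C$. ∎

*Proof of Theorem 5(2).* Let $\Delta$ be complete for all agents. It is closed and conflict-free in their union. If it has type (i) of Lemma 6(3) for some agent, it has that type in the union. Otherwise it has type (ii) for all agents, and hence in the union. ∎

*Proof of Theorem 5(3).* We first show that, for $m=3$, the intersection of two distinct complete extensions is complete. Both contain the set $G$ of unattacked assumptions, so this is clear if one of them is $G$. Otherwise both have type (i), and they are incomparable. If they are disjoint, then $G=\emptyset$ has type (ii). If not, they have the form $\{a,b\}$ and $\{a,c\}$. Then $a$ occurs in no attack, so the closed set $\{a\}=G$ has type (ii).

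Now let $\Delta$ be the well-founded extension for all agents. It is therefore complete in $R_1$. The outcome $R$ has the attacks of $R_1$ and at least its supports. By Lemma 6(3), the complete extensions of $R$ are those of $R_1$ that are closed in $R$. All of them contain $\Delta$. The set $\Delta$ is one of them, because it is closed for every agent. So $\Delta$ is the well-founded extension of $R$. ∎
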